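# Proximal Learning of Effect Distributions: Chained Moment Restrictions and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distribution of a treatment effect across the levels of an unobserved confounder, given two proxies for that confounder. Existing estimation theory takes the confounder to be finitely valued. Here it is arbitrary, and its relation to the proxies is unknown. We show that the Chebyshev moments of the effect solve a chain of linear conditional moment restrictions, which a kernel estimator solves in closed form. Suppose that degree-$d$ polynomials of the effect have bridge functions of norm $O(d^\alpha)$ in one proxy and $O(d^\beta)$ in the other. Then the minimax rate in Wasserstein distance is $n^{-1/(2(\alpha+\beta+1))}$, and our estimator attains it without knowing $\alpha$ or $\beta$. We also obtain the minimax rate for the fraction harmed, and root-$n$ rates for smooth functionals.

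## 1 Introduction

Deciding whether to adopt a treatment usually takes more than its average effect. A drug or a school policy with no effect on average may help half of the population and harm the rest. The traits responsible, such as frailty or motivation, are often unobserved, and they also influence who is treated. Write $U$ for these traits and $\tau(U)=\mathbb E[Y(1)-Y(0)\mid U]$. We wish to learn the law $\nu$ of $\tau(U)$.

Without information on $U$, questions of this kind generally admit only bounds (Heckman et al., 1997). Linear factor models give point identification under strong functional-form assumptions (Carneiro et al., 2003). *Proxy* models avoid those assumptions by using two noisy views $W,Z$ of $U$, for instance two test scores. The average effect is then found from a *bridge function*, which solves an integral equation (Kuroki & Pearl, 2014; Miao et al., 2018). Mastouri et al. (2021) showed how to solve this equation with kernels, in closed form and without density estimation. Effects conditional on observed covariates can also be estimated (Sverdrup & Cui, 2023), but they miss the variation due to $U$.

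Much less is known about $\nu$. For finitely valued $U$, Mazaheri et al. (2025) recover its moments by a recursion of matrix equations, which Virk et al. (2026) recast as an eigenvalue problem. For continuous $U$, Deaner (2023) and Shin (2024) approach the whole latent model through the operator diagonalization of Hu & Schennach (2008). That route requires the outcome distribution to separate the values of $U$, and the estimator of Shin (2024) assumes finite support. Guo et al. (2025) list estimation theory for such methods as an open direction. To our knowledge, no convergence rate for $\nu$ is known when $U$ is continuous and the measurement mechanism is nonparametric.

The finite-dimensional approach does not carry over directly. It estimates a matrix representing multiplication by $\tau$, and for a constant effect this is a multiple of the identity. As Mastouri et al. (2021) point out, the identity on an infinite-dimensional feature space is not Hilbert–Schmidt, so it falls outside the standard theory of operator regression. Their maximum moment restriction estimator needs no such regression, and we build on it.

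In this work, we (a) estimate all moments of $\nu$ up to a given degree with one kernel moment restriction, (b) convert them into an adaptive estimator of $\nu$, and (c) prove matching lower bounds. The main technical point is that solving the chained equations *jointly* makes their errors add, so the error grows polynomially with the length of the chain.

Several ingredients come from earlier work. The moment recursion extends that of Mazaheri et al. (2025). Testing a residual against a treatment bridge follows Deaner (2018) and Kallus et al. (2021). Approximate Chebyshev recurrences are used for spectrum estimation by Braverman et al. (2022). Our use of divided differences is inspired by Peller (1985), the adaptation by Lepski (1990), and the lower bounds by Heinrich & Kahn (2018) and Wu & Yang (2020).

## 2 Background

Let $\mathcal P_d$ denote the real polynomials of degree at most $d$, and $\|\cdot\|_I$ the supremum norm on an interval $I$. We write $\nu(F)=\int F\,d\nu$. The Wasserstein distance $\mathsf W(\nu,\nu')$ is the supremum of $|\nu(F)-\nu'(F)|$ over 1-Lipschitz $F$. The space $C^s$ consists of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$. *Dyadic* means belonging to $\{1,2,4,\dots\}$. Constants $c,C$ do not depend on the sample size or on polynomial degrees.

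### 2.1 Effect Distributions with Proxy Variables

We observe $n$ independent copies of $(A,Y,W,Z)$, with treatment $A\in\{0,1\}$ and outcome $Y=Y(A)$, where $Y(a)\in[0,1]$. The confounder $U$ takes values in any measurable space. Put $m_a=\mathbb E[Y(a)\mid U]$, so that $\tau=m_1-m_0\in[-1,1]$. We call $\pi=\mathbb P(\tau<0)$ the *fraction harmed*: it is the share of the population whose latent type is harmed on average.

**Assumption 1.** $Y(a)\perp (A,Z)\mid U$ for $a=0,1$.

**Assumption 2.** $W\perp (A,Z,Y)\mid U$.

As in the work on $\nu$ cited above, Assumption 2 excludes a direct link between $W$ and $Y$. The average effect does not need this exclusion, but $\nu$ is not identified without it (Appendix A.2). Observed covariates $X$ are covered by replacing $U,W,Z$ with $(U,X),(W,X),(Z,X)$.

### 2.2 Kernels and Bridge Functions

Let $k_W,k_Z$ be measurable kernels with separable reproducing kernel Hilbert spaces $\mathcal H_W,\mathcal H_Z$. Define
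$$Bh=\mathbb E[h(W)\mid U],\qquad D_aq=\mathbb E[\mathbf 1\{A=a\}q(Z)\mid U].$$
We call $h$ a bridge for $Bh$, and $q$ a bridge for $D_aq$. The usual outcome and treatment bridges solve $Bh=m_a$ and $D_aq=1$.

### 2.3 Estimation Assumptions

**Assumption 3 (Kernels).** The constant function $1$ has norm at most one in $\mathcal H_W$, and $\mathbb E[k_W(W,W)(1+k_Z(Z,Z))]\le\kappa$.

The first condition can be arranged by adding $1$ to $k_W$.

**Assumption 4 (Bridges).** There are nondecreasing functions $R_W,R_Z\ge1$ with the following property. For each $d\ge1$ and $p\in\mathcal P_d$ with $\|p\|_{[-1,1]}\le1$, there exist $h,g\in\mathcal H_W$ and $q_0,q_1\in\mathcal H_Z$ such that
$$Bh=p(\tau),\qquad Bg=m_0\,p(\tau),\qquad D_aq_a=p(\tau)\quad\text{a.s.},$$
with $\|h\|,\|g\|\le R_W(d)$ and $\|q_a\|\le R_Z(d)$.

We do not assume completeness or uniqueness of bridges. Fix the kernels and constants $\kappa$, $R\ge 1$ and $\alpha,\beta>0$. Let $\mathcal M(\alpha,\beta)$ be the class of models satisfying Assumptions 1–4 with
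$$R_W(d)=Rd^\alpha,\qquad R_Z(d)=Rd^\beta .$$
Larger exponents correspond to noisier proxies. Section 4 derives Assumption 4 from conditions on the measurement mechanism.

## 3 Kernel Learning of the Effect Distribution

The estimator has two stages. The first learns polynomial moments of $\nu$, and the second fits a probability measure to them.

### 3.1 Chained Maximum Moment Restriction

Define the Chebyshev polynomials on $[-2,2]$ by $t_j(2\cos\vartheta)=\cos j\vartheta$. They satisfy
$$x\,t_j(x)=t_{j+1}(x)+t_{j-1}(x),\qquad t_0=1,\quad t_{-1}=t_1.\tag{1}$$
For $J\ge1$, let $\theta=(h_0,\dots,h_J,g_0,\dots,g_{J-1})$ have entries in $\mathcal H_W$, with $h_0=1$ fixed. Set $h_{-1}=h_1$ and $\|\theta\|^2=\sum_{j=0}^J\|h_j\|^2+\sum_{j=0}^{J-1}\|g_j\|^2$. Define the residuals
$$r_j=Yh_j(W)-g_j(W)-A\,\{h_{j+1}(W)+h_{j-1}(W)\},\qquad 0\le j<J .$$

**Lemma 1.** *Under Assumptions 1–4, the restrictions $\mathbb E[r_j\mid A,Z]=0$, $0\le j<J$, have a solution. Every solution satisfies $\mathbb E[h_j(W)]=\nu(t_j)$ for $0\le j\le J$.*

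**Stage 1.** We apply the objective of Mastouri et al. (2021) to the whole chain. With $r_{j,i}$ the residual at observation $i$, set
$$\widehat M(\theta)^2=\frac1{n^2}\sum_{j<J}\sum_{i,i'=1}^n r_{j,i}\,r_{j,i'}\,\mathbf 1\{a_i=a_{i'}\}\,k_Z(z_i,z_{i'}),$$
$$\hat\theta=\operatorname*{argmin}_\theta\ \widehat M(\theta)^2+\frac1n\|\theta\|^2 .\tag{2}$$
This is a strictly convex quadratic problem. By the representer theorem, each free entry of $\hat\theta$ lies in the span of the $k_W(w_i,\cdot)$. Hence (2) reduces to one linear system, which is block banded in $j$.

For $p=\sum_{j\le J}p_jt_j$, we estimate $\nu(p)$ by
$$\hat\Lambda_J(p)=\sum_{j\le J}p_j\cdot\frac1n\sum_{i=1}^n\hat h_j(w_i).$$
For a linear functional $\Lambda$, write $\|\Lambda\|_J=\sup\{|\Lambda(p)|:p\in\mathcal P_J,\ \|p\|_{[-2,2]}\le1\}$.

**Theorem 1.** *Under Assumptions 1–4, there is a random variable $\Xi\ge1$ with $\mathbb E\,\Xi\le1+50\kappa$ such that, simultaneously for all $J$,*
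$$\|\hat\Lambda_J-\nu\|_J\le120\,\Xi\,\frac{J\,R_W(J)\,R_Z(2J)}{\sqrt n}.$$

Lemma 1 and Theorem 1 are proved in Appendix B.

### 3.2 From Moments to the Distribution

**Stage 2.** Let $\omega(t)=t^{-1}(1+\log_2t)^{-2}$. For dyadic $J$, let $\mathcal C_J$ be the set of probability measures $\nu'$ on $[-1,1]$ such that
$$\|\hat\Lambda_d-\nu'\|_d\le\omega(J/d)\quad\text{for all dyadic }d\le J.\tag{3}$$
These are convex constraints on finitely many moments. Choose $\hat\nu$ measurably from $\mathcal C_J$, for the largest dyadic $J\le\sqrt n$ at which this set is nonempty. If there is no such $J$, take $\hat\nu=\delta_0$. Once the kernels are chosen, the procedure has no tuning parameter.

**Theorem 2.** *Suppose Assumptions 1–4 hold.*

1. *We have $\mathsf W(\hat\nu,\nu)\le C/J$, with $C$ absolute, for every dyadic $J$ such that $120\,\Xi J(1+\log_2J)^2R_W(J)R_Z(2J)\le\sqrt n$. In particular, $\hat\nu$ is consistent and $\nu$ is identified.*
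2. *Uniformly over $\mathcal M(\alpha,\beta)$,*
$$\mathbb E\,\mathsf W(\hat\nu,\nu)\le C\,n^{-\frac1{2(\alpha+\beta+1)}}.$$

Stage 1 also yields estimators of functionals. For the fraction harmed we use the margin condition
$$\nu([-t,t])\le c_\gamma t^\gamma\quad\text{for all }t>0,\tag{4}$$
where $\gamma>0$.

**Proposition 1.** *Uniformly over $\mathcal M(\alpha,\beta)$:*

1. *For $F\in C^s[-2,2]$ with $s>\alpha+\beta+1$, the functional $\nu(F)$ can be estimated with mean absolute error $O(n^{-1/2})$.*
2. *Under (4), and given the exponents, $\pi$ can be estimated with mean absolute error $O\big(n^{-\frac{\gamma}{2(\alpha+\beta+1+\gamma)}}\big)$.*

The proofs are in Appendix C.

### 3.3 Optimality and Connection with Finite Mixtures

**Theorem 3.** *Let $\mathcal H_W,\mathcal H_Z$ be infinite-dimensional, with $\|1\|_{\mathcal H_W}\le1$, and let $\kappa,R,c_\gamma$ be large enough. Then*
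$$\inf_{\tilde\nu}\sup_{\mathcal M(\alpha,\beta)}\mathbb E\,\mathsf W(\tilde\nu,\nu)\ge c\,n^{-\frac1{2(\alpha+\beta+1)}},$$
$$\inf_{\tilde\pi}\sup_{\mathcal M(\alpha,\beta),\,(4)}\mathbb E|\tilde\pi-\pi|\ge c\,n^{-\frac{\gamma}{2(\alpha+\beta+1+\gamma)}},$$
*where the infima are over all estimators.*

Both rates are therefore exact up to constants. The proof is in Appendix D. Its two models differ only in the law of $U$, so revealing the measurement mechanism would not improve the worst-case rates.

**Remark 1.** If $U$ is finitely valued and $B,D_0,D_1$ are onto, then $R_W$ and $R_Z$ can be taken constant. Theorem 2 then gives the rate $(\log n)^2/\sqrt n$, with no separation between the effects and no knowledge of their number. For $\alpha=\beta=k-1$, our exponent equals $1/(4k-2)$, the exponent for $k$-component mixtures whose components may merge (Heinrich & Kahn, 2018).

## 4 Case Studies

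We examine two families of models. The law of $U$ is unrestricted on its domain in both. The proofs are in Appendix E.

### 4.1 Proxies of Finite Smoothing Order

**Proposition 2.** *Let Assumptions 1–3 hold, with $U$ in the cube $[-1,1]^L$ or the $L$-dimensional torus. Suppose that:*

- *$m_0,m_1$ have bounded derivatives up to order $\lceil\max(\alpha,\beta)\rceil$, and $|\tau|\le\bar\tau$ for a fixed $\bar\tau\in[1/4,1)$;*
- *every $f\in C^\alpha$ equals $Bh$ a.s. for some $h$ with $\|h\|\le R'\|f\|_{C^\alpha}$;*
- *for $a=0,1$, every $f\in C^\beta$ equals $D_aq$ a.s. for some $q$ with $\|q\|\le R'\|f\|_{C^\beta}$.*

*Then the model lies in $\mathcal M(\alpha,\beta)$ for a suitable $R$. On the cube, with large enough constants, the lower bounds of Theorem 3 already hold over these models.*

For example, let $W=U+\xi$ on the torus, where $\xi$ is independent noise of unknown law with Fourier coefficients of modulus at least $c(1+|k|)^{-\sigma}$. Take the Sobolev kernel of order $s>L/2$. Dividing Fourier coefficients gives the second condition for every $\alpha>s+\sigma$. The same argument applies to $Z$ when the propensity is smooth and bounded away from $0$ and $1$.

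We thus obtain a polynomial rate even for binary $Y$ and $L\ge2$. In that case the continuous functions $m_a$ cannot be injective, so the separation condition used in operator diagonalization fails when $U$ has full support.

### 4.2 Gaussian Proxies

**Proposition 3.** *Let Assumptions 1–2 hold with $U\in[-1,1]^L$, $W=\Gamma_WU+\xi_W$ and $Z=\Gamma_ZU+\xi_Z$. Suppose the loadings have full column rank, and the noises are centred Gaussian, independent of each other and of $(U,A,Y(0),Y(1))$. Suppose $m_0,m_1$ are polynomials and the propensity is logistic in $U$. With kernels $\exp(c\langle\cdot,\cdot\rangle)$ for small enough $c>0$,*
$$\mathbb E\,\mathsf W(\hat\nu,\nu)=O(\log\log n/\log n)$$
*uniformly over the law of $U$. There is a model of this form for which no estimator has a faster uniform rate.*

## 5 Conclusion

We have shown that two proxies suffice to estimate the distribution of a treatment effect over an arbitrary hidden confounder, and we have determined the minimax rate. The estimator uses only linear moment restrictions and does not reconstruct the latent model.

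The results have limits. Assumption 4 is stronger than what the average effect requires. The exponents $\alpha,\beta$ depend on the kernels, and smaller classes, such as the additive-noise example of Section 4.1, may admit faster rates. The study is also purely theoretical. Confidence sets for $\nu$, and the joint law of several effects, remain to be treated.

## A Preliminaries

### A.1 Classical Results

Facts (F1)–(F3) can be found in DeVore & Lorentz (1993), and (F4) in Pisier (2012, Section 5).

**(F1) Bernstein.** If $p\in\mathcal P_d$ and $\|p\|_{[-b,b]}\le1$, then $|p'(x)|\le d/\sqrt{b^2-x^2}$. By iteration, $|p^{(i)}|\le C_id^i$ on any fixed compact subinterval of $(-b,b)$.

**(F2) Jackson.** For $F\in C^s[-2,2]$ and $d\ge1$, there is $F_d\in\mathcal P_d$ with $\|F-F_d\|_{[-2,2]}\le C_s\|F\|_{C^s}d^{-s}$.

**(F3) De la Vallée Poussin.** There is a linear map $V_J:C[-1,1]\to\mathcal P_{2J}$ that fixes $\mathcal P_J$ and has norm at most $3$ for $\|\cdot\|_{[-1,1]}$.

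**(F4) Little Grothendieck theorem.** If $T$ is a bounded linear map from $C[-1,1]$ to a real Hilbert space, then for any finite family $(f_j)$,
$$\sum_j\|Tf_j\|^2\le\frac\pi2\,\|T\|^2\sup_x\sum_jf_j(x)^2 .$$

### A.2 Failure of Identification when $W$ and $Y$ Are Linked

Let $U\in\{\pm1\}$ and $A$ be independent fair coins. Let $Z$, $W$ and $S(a)=2Y(a)-1$ be signs, with $(W,S(0),S(1))$, $A$ and $Z$ independent given $U$, and
$$\mathbb P(Z=z\mid u)=\frac{1+c_2uz}2,\qquad\mathbb P(W=w,S(a)=s\mid u)=\frac{1+c_1u(w+as)}4,$$
where $0<c_1,c_2\le1/2$. Assumption 1 holds, $W\perp(A,Z)\mid U$, and both proxies have full rank. The observed law is $(1+c_1c_2z(w+as))/16$, which depends only on $c_1c_2$. However, $\tau=c_1U/2$.

## B Chained Maximum Moment Restriction

### B.1 The Population Chain

Let $h\in\mathcal H_W$, and let $q$ be bounded or in $\mathcal H_Z$. Conditioning on $U$, and using Assumption 2 and then Assumption 1, gives
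$$\mathbb E[\mathbf 1\{A=a\}h(W)q(Z)]=\mathbb E[Bh\,D_aq],\qquad\mathbb E[\mathbf 1\{A=a\}Yh(W)q(Z)]=\mathbb E[m_aBh\,D_aq].$$
Assumption 3 ensures integrability. Consequently,
$$\mathbb E[\mathbf 1\{A=a\}r_jq(Z)]=\mathbb E\big[D_aq\,\{m_aBh_j-Bg_j-aB(h_{j+1}+h_{j-1})\}\big].\tag{5}$$
Define
$$\rho_{ja}=\mathbb E[\mathbf 1\{A=a\}r_jk_Z(Z,\cdot)]\in\mathcal H_Z,\qquad M(\theta)^2=\sum_{j<J}\sum_{a}\|\rho_{ja}\|^2 .$$
For $q\in\mathcal H_Z$, the left side of (5) is $\langle\rho_{ja},q\rangle$. The empirical version of $M$ is $\widehat M$.

Since $\|1\|\le1$ implies $k_W(w,w)\ge1$, we have $\mathbb E\,k_Z(Z,Z)\le\kappa$. Hence $D_a$ is bounded from $\mathcal H_Z$ to $L^2$, and its null space is closed. Let $Q_ap$ be the solution of $D_aq=p(\tau)$ orthogonal to that null space. Then $Q_a$ is linear, and $\|Q_ap\|\le R_Z(d)\|p\|_{[-1,1]}$ on $\mathcal P_d$.

For $p=\sum_{j\le J}p_jt_j$, define $G_0,\dots,G_{J-1}\in\mathcal P_{J-1}$ by
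$$\frac{p(y)-p(x)}{y-x}=\sum_{j<J}G_j(x)\,t_j(y).\tag{6}$$

**Lemma 2.** *For every $\theta$,*
$$\sum_{j\le J}p_j\,\mathbb E[h_j(W)]-\nu(p)=\sum_{j<J}\big\{\langle\rho_{j0},Q_0G_j\rangle-\langle\rho_{j1},Q_1G_j\rangle\big\}.$$

*Proof.* By (1) and (6),
$$p(y)-p(x)=\sum_{j<J}G_j(x)\{t_{j+1}(y)+t_{j-1}(y)-x\,t_j(y)\}.$$
Fix $u$ and put $x=\tau(u)$. Apply to both sides the linear functional on polynomials in $y$ that sends $t_j$ to $(Bh_j)(u)$. It sends $1$ to $1$, so
$$\sum_{j\le J}p_jBh_j-p(\tau)=\sum_{j<J}G_j(\tau)\{B(h_{j+1}+h_{j-1})-\tau Bh_j\}.$$
Now take $q=Q_aG_j$ in (5), and subtract the case $a=1$ from the case $a=0$. The terms in $g_j$ cancel. What remains is the expectation of the $j$th summand on the right. ∎

*Proof of Lemma 1.* Assumption 4 provides $\theta^*$ with $h_0^*=1$, $Bh_j^*=t_j(\tau)$ and $Bg_j^*=m_0t_j(\tau)$. By (1), the braces in (5) vanish for both values of $a$. So $\theta^*$ solves the restrictions, and
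$$M(\theta^*)=0,\qquad\|\theta^*\|\le\sqrt{3J}\,R_W(J).\tag{7}$$
For any solution all $\rho_{ja}$ vanish, and Lemma 2 gives the second claim. ∎

### B.2 Size of the Test Functions

**Lemma 3.** *If $\|p\|_{[-2,2]}\le1$, then $\sum_{j,a}\|Q_aG_j\|^2\le 32^2\,J\,R_Z(2J)^2$.*

*Proof.* Fix $x\in[-1,1]$ and let $\Delta(y)$ be the left side of (6). For $|y|\le3/2$, (F1) gives $|\Delta(y)|\le\min(J,2/|y-x|)$. For $3/2<|y|\le2$, we have $|\Delta(y)|\le4$.

Let $\mu$ be the arcsine law on $[-2,2]$. Its density is at most $1/4$ on $[-3/2,3/2]$, so
$$\int\Delta^2d\mu\le\frac14\int_{\mathbb R}\min(J,2/|v|)^2dv+16=2J+16\le18J .$$
The $t_j$ are orthogonal in $L^2(\mu)$, with squared norms at least $1/2$. Hence $\sum_jG_j(x)^2\le36J$.

The map $Q_aV_J$ has norm at most $3R_Z(2J)$ by (F3), and it sends $G_j$ to $Q_aG_j$. Applying (F4) for each $a$ bounds the sum by $2\cdot\frac\pi2\cdot9\cdot36\,JR_Z(2J)^2\le32^2JR_Z(2J)^2$. ∎

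### B.3 Proof of Theorem 1

Define operators from $\mathcal H_W$ to $\mathcal H_Z$ by
$$C_a=\mathbb E[\mathbf 1\{A=a\}\,k_Z(Z,\cdot)\otimes k_W(W,\cdot)],\qquad S_a=\mathbb E[\mathbf 1\{A=a\}\,Y\,k_Z(Z,\cdot)\otimes k_W(W,\cdot)],$$
and let $\mu_W=\mathbb E\,k_W(W,\cdot)$. With hats denoting sample averages, set
$$\varepsilon^2=\|\hat\mu_W-\mu_W\|^2+\sum_a\big(\|\hat C_a-C_a\|_{\rm HS}^2+\|\hat S_a-S_a\|_{\rm HS}^2\big),\qquad\Xi=1+25n\varepsilon^2 .$$
Assumption 3 gives $\mathbb E\,\varepsilon^2\le2\kappa/n$, so $\mathbb E\,\Xi\le1+50\kappa$.

We have $\rho_{ja}=S_ah_j-C_ag_j-aC_a(h_{j+1}+h_{j-1})$, and $\sum_{j<J}\|h_{j+1}+h_{j-1}\|^2\le9\|\theta\|^2$. The triangle inequality therefore gives
$$|\widehat M(\theta)-M(\theta)|\le5\varepsilon\|\theta\|\quad\text{for all }J\text{ and }\theta.\tag{8}$$
Comparing $\hat\theta$ with $\theta^*$ in (2), and using (7) and (8),
$$\widehat M(\hat\theta)^2+\frac1n\|\hat\theta\|^2\le\frac\Xi n\|\theta^*\|^2 .$$
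Since $5\varepsilon\le\sqrt{\Xi/n}$, a second use of (8) yields
$$\varepsilon\|\hat\theta\|\le\frac{\Xi\|\theta^*\|}{\sqrt n},\qquad M(\hat\theta)\le\frac{2\,\Xi\|\theta^*\|}{\sqrt n}.$$

Let $p\in\mathcal P_J$ with $\|p\|_{[-2,2]}\le1$, so that $\sum_jp_j^2\le2$. Replacing the sample averages in $\hat\Lambda_J(p)$ by expectations changes it by at most $\sqrt2\,\varepsilon\|\hat\theta\|$. Lemma 2 holds for every $\theta$, and hence for $\hat\theta$. By Cauchy–Schwarz and Lemma 3,
$$|\hat\Lambda_J(p)-\nu(p)|\le\sqrt2\,\varepsilon\|\hat\theta\|+32\sqrt J\,R_Z(2J)\,M(\hat\theta)\le\frac{66\,\Xi\sqrt J\,R_Z(2J)\,\|\theta^*\|}{\sqrt n}.$$
The result follows from (7), since $66\sqrt3<120$. ∎

## C Convergence Rates

For $F\in C^s[-2,2]$, take $F_d$ from (F2). Put $f_1=F_1$ and $f_d=F_d-F_{d/2}$ for dyadic $d\ge2$. Then $f_d\in\mathcal P_d$, and for dyadic $J$,
$$\|f_d\|_{[-2,2]}\le C\|F\|_{C^s}d^{-s},\qquad\Big\|F-\sum_{d\le J}f_d\Big\|_{[-2,2]}\le C\|F\|_{C^s}J^{-s}.\tag{9}$$
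All sums over $d$ in this section are dyadic.

### C.1 Proof of Theorem 2

Let $\nu',\nu''\in\mathcal C_J$, and let $F$ be 1-Lipschitz on $[-2,2]$ with $F(0)=0$. By (3) and (9),
$$|\nu'(F)-\nu''(F)|\le C\sum_{d\le J}\frac{\omega(J/d)}d+\frac CJ\le\frac CJ\Big(1+\sum_{i\ge0}\frac1{(1+i)^2}\Big).$$
So $\mathcal C_J$ has Wasserstein diameter at most $C/J$. Since $\omega$ is decreasing, $\mathcal C_{2J}\subseteq\mathcal C_J$. Therefore
$$\nu\in\mathcal C_J\ \text{ and }\ J\le\sqrt n\quad\Longrightarrow\quad\hat\nu\in\mathcal C_J\ \text{ and }\ \mathsf W(\hat\nu,\nu)\le C/J.\tag{10}$$

Under the condition in part 1, Theorem 1 shows that $\nu$ satisfies (3), and (10) applies. For each fixed $J$, that condition holds with probability tending to one. This proves consistency, and hence identification.

For part 2, write $\lambda=\alpha+\beta+1$ and $t=J/d$. By Theorem 1,
$$\frac{\|\hat\Lambda_d-\nu\|_d}{\omega(J/d)}\le\frac{120\cdot2^\beta R^2\,\Xi J^\lambda}{\sqrt n}\cdot\frac{(1+\log_2t)^2}{t^{\alpha+\beta}}\le\frac{C_1\Xi J^\lambda}{\sqrt n},$$
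where $C_1\ge1$ is finite because $\alpha+\beta>0$. Put $J^*=(\sqrt n/(C_1\Xi))^{1/\lambda}$, which is at most $\sqrt n$. If $J^*\ge1$, apply (10) to the largest dyadic $J\le J^*$. Otherwise use $\mathsf W\le2$. In both cases $\mathsf W(\hat\nu,\nu)\le C/J^*$. Jensen's inequality gives $\mathbb E\,\Xi^{1/\lambda}\le(1+50\kappa)^{1/\lambda}$, which completes the proof. ∎

### C.2 Proof of Proposition 1

For part 1, use the estimator $\sum_{d\le\sqrt n}\hat\Lambda_d(f_d)$. By Theorem 1 and (9), its mean absolute error is at most
$$Cn^{-1/2}\sum_dd^{\lambda-s}+Cn^{-s/2}=O(n^{-1/2}).$$

For part 2, fix an integer $b$ with $2b-1>\gamma$. Convolve $\vartheta\mapsto\mathbf 1\{\cos\vartheta<0\}$ with the probability density on the circle proportional to $(\sin(J\vartheta/2)/\sin(\vartheta/2))^{2b}$. The result is an even trigonometric polynomial. It therefore equals $p(2\cos\vartheta)$ for some $p\in\mathcal P_{bJ}$ with $0\le p\le1$ on $[-2,2]$.

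The density has mass at most $C(1+J\delta)^{1-2b}$ outside $[-\delta,\delta]$. If $x=2\cos\vartheta$, then $\vartheta$ is at distance at least $|x|/2$ from the jumps of the indicator. Hence
$$|p(x)-\mathbf 1\{x<0\}|\le C(1+J|x|)^{1-2b}.$$
Summing over $\{|x|\le1/J\}$ and the shells $\{2^i/J<|x|\le2^{i+1}/J\}$, condition (4) gives $|\nu(p)-\pi|\le CJ^{-\gamma}$. By Theorem 1,
$$\mathbb E|\hat\Lambda_{bJ}(p)-\pi|\le C\big(J^{-\gamma}+J^\lambda n^{-1/2}\big).$$
Take $J=\lceil n^{1/(2(\lambda+\gamma))}\rceil$. ∎

## D Proof of Theorem 3

**Two latent laws.** For an integer $N\ge1$, put $u_i=(2i-N)/N$ for $0\le i\le N$. Let $\Pi_0$ give mass $2^{1-N}\binom Ni$ to each $u_i$ with $i$ even, and let $\Pi_1$ do the same for $i$ odd. The $N$th finite difference annihilates $\mathcal P_{N-1}$, so these laws share their moments up to order $N-1$.

Take $K=\lceil\max(\alpha,\beta)\rceil$, $N=2K+1$ and $\eta,\zeta\in(0,1/2]$. In model $e\in\{0,1\}$, let $U=1$ with probability $1-\zeta$, and otherwise let $U=\eta u$ with $u\sim\Pi_e$.

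**Observations.** Given $U$, the variables $A,Y(0),Y(1),W,Z$ are independent, with the same conditional laws in both models. The treatment is a fair coin, and $Y(a)$ is Bernoulli with mean $1/2+aU/4$. Thus $\tau=U/4$.

Choose points $w_0,\dots,w_{K+1}$ with an invertible Gram matrix. For $0\le l\le K$, set
$$\phi_l(U)=\eta^{\min(l,\alpha)}(U/\eta)^l\,\mathbf 1\{U\ne1\},\qquad\mathbb P(W=w_l\mid U)=\frac1{K+2}\Big(1+\frac{\phi_l(U)}{2(K+1)}\Big),$$
and give the remaining mass to $w_{K+1}$. Define $Z$ in the same way with $\beta$ in place of $\alpha$. Assumptions 1–3 hold. Since $|\phi_l|\le1$, every cell of $(A,Y,W,Z)$ has probability at least a constant $c>0$.

**Membership in the class.** Any function on $\{w_0,\dots,w_{K+1}\}$ has an interpolant in $\mathcal H_W$ whose norm is at most $C$ times its largest absolute value. So $1$ and each $\phi_l$ have bridges of bounded norm.

Let $\|f\|_{C^\alpha[-1,1]}\le1$, and let $\sum_{l\le K}c_lu^l$ interpolate $u\mapsto f(\eta u)$ at the $K+1$ atoms of $\Pi_e$. On $[-1,1]$, this function equals its Taylor polynomial of degree $\lceil\alpha\rceil-1$ plus a remainder of size $O(\eta^\alpha)$. Interpolation reproduces the Taylor polynomial, whose $l$th coefficient is $O(\eta^l)$. It maps the remainder to a polynomial with coefficients $O(\eta^\alpha)$. Hence $|c_l|\le C\eta^{\min(l,\alpha)}$.

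Almost surely in model $e$,
$$f(U)=f(1)\{1-\phi_0(U)\}+\sum_{l\le K}c_l\,\eta^{-\min(l,\alpha)}\phi_l(U).$$
So $f$ has a bridge of norm at most $C$, uniformly in $\eta$ and $\zeta$. The same argument applies to $Z$ and $C^\beta$, because $D_aq=\frac12\mathbb E[q(Z)\mid U]$. Both models thus satisfy the hypotheses of Proposition 2, and they lie in $\mathcal M(\alpha,\beta)$ by its first claim.

**Closeness of the observed laws.** Given $U=\eta u$, each cell probability is a linear combination, with bounded coefficients, of the terms
$$\eta^{\min(l,\alpha)+\min(l',\beta)+i}\;u^{l+l'+i},\qquad0\le l,l'\le K,\quad i\in\{0,1\}.$$
The laws $\Pi_0,\Pi_1$ agree on polynomials of degree at most $2K$. Only the term with $l=l'=K$ and $i=1$ can therefore distinguish them, and it carries the factor $\eta^\lambda$.

The cell probabilities thus differ by at most $C\zeta\eta^\lambda$. The $\chi^2$ divergence is at most $C\zeta^2\eta^{2\lambda}$, and the Kullback–Leibler divergence between the samples is at most $Cn\zeta^2\eta^{2\lambda}$. If $\zeta\eta^\lambda\le c\,n^{-1/2}$ with $c$ small, Pinsker's inequality bounds their total variation distance by $1/2$. Le Cam's two-point lemma then bounds the minimax risk below by a constant times the distance between the two targets.

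**Separation.** Testing against the distance to the support of $\nu_0$ gives $\mathsf W(\nu_0,\nu_1)\ge\zeta\eta/(2N)$. Taking $\zeta=1/2$ and $\eta=c\,n^{-1/(2\lambda)}$ proves the first bound.

The fractions harmed differ by
$$\zeta\,2^{1-N}\Big|\sum_{i\le K}(-1)^i\binom Ni\Big|=\zeta\,2^{1-N}\binom{2K}K .$$
Take $\zeta=\eta^\gamma/2$. The mass $\nu_e([-t,t])$ is zero for $4t<\eta/N$ and at most $\zeta$ for $4t<1$, so (4) holds with $c_\gamma=(4N)^\gamma$. Taking $\eta=c\,n^{-1/(2(\lambda+\gamma))}$ proves the second bound. ∎

## E Case Studies

### E.1 Proof of Proposition 2

Let $p\in\mathcal P_d$ with $\|p\|_{[-1,1]}\le1$. By (F1) on $[-\bar\tau,\bar\tau]$ and the chain rule, the derivatives of $p(\tau)$ and $m_0p(\tau)$ of order $i\le\lceil\max(\alpha,\beta)\rceil$ are $O(d^i)$. Interpolating between consecutive orders shows that their $C^\alpha$ norms are $O(d^\alpha)$ and their $C^\beta$ norms are $O(d^\beta)$. This gives Assumption 4 and the first claim.

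The models of Appendix D satisfy the hypotheses for $L=1$, and for larger $L$ after appending zero coordinates to $U$. This gives the second claim. ∎

### E.2 Proof of Proposition 3

**Upper bound.** Gaussian tails give Assumption 3 for small $c$. Let $\Gamma^+$ be a left inverse of $\Gamma_W$, and let $\Sigma$ be the covariance of $\Gamma^+\xi_W$. The function
$$h_v(w)=\exp\big(\langle v,\Gamma^+w\rangle-v^\top\Sigma v/2\big)$$
is a multiple of a kernel section, and $Bh_v=e^{\langle v,U\rangle}$. The map $v\mapsto h_v$ extends to an entire function with values in the complexification of $\mathcal H_W$. By Cauchy's estimate, for each multi-index $i$ the function $U^ie^{\langle v,U\rangle}$ has the bridge $\partial_v^ih_v$, of norm at most $C_v\,i!$. The same holds for $q\mapsto\mathbb E[q(Z)\mid U]$.

Let $p\in\mathcal P_d$ with $\|p\|_{[-1,1]}\le1$. Then $p(\tau)$ and $m_0p(\tau)$ are polynomials in $U$ of degree $O(d)$, whose coefficients have absolute sum $e^{O(d)}$. Also $D_aq=\mathbb P(A=a\mid U)\,\mathbb E[q(Z)\mid U]$, and $1/\mathbb P(A=a\mid U)$ is one plus the exponential of an affine function. So Assumption 4 holds with $R_W(d)=R_Z(d)=e^{Cd\log(2d)}$.

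Choose a dyadic $J$ within a factor two of $c'\log n/\log\log n$, with $c'$ small. For large $n$, the condition in part 1 of Theorem 2 holds whenever $\Xi\le n^{1/4}$. This event fails with probability $O(n^{-1/4})$, and $\mathsf W\le2$ always. The upper bound follows.

**Lower bound.** Take $L=1$, unit loadings and standard normal noises. Let $A$ and $Y(a)$ be as in Appendix D, and let $U\sim\Pi_e$, with $N$ now free. The statistic $W-Z$ is independent of $(A,Y,S)$, where $S=(W+Z)/\sqrt2$, and its law does not depend on $e$. With $\varphi$ the standard normal density and $\mathrm{He}_i$ the Hermite polynomials, $(A,Y,S)$ has density
$$\varphi(s)\sum_{i\ge0}\frac{2^{i/2}\,\mathrm{He}_i(s)}{i!}\int\mathbb P(a,y\mid u)\,u^i\,d\Pi_e(u).$$
Since $\mathbb P(a,y\mid u)$ is affine in $u$, the terms with $i\le N-2$ do not depend on $e$. Using $\int|\mathrm{He}_i|\varphi\le\sqrt{i!}$, the total variation distance for one observation is at most $\sum_{i\ge N-1}(2^i/i!)^{1/2}$. This is below $1/(2n)$ for $N=\lceil C\log n/\log\log n\rceil$. Since $\mathsf W(\nu_0,\nu_1)\ge1/(2N)$, Le Cam's lemma completes the proof. ∎
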